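\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Proof that Combining EF1 with Rank or\\
Utilitarian Maximality Is Hard for Three Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the allocation of indivisible items to agents with additive
utilities. Aziz, Huang, Mattei and Segal-Halevi state that, for three agents,
it is NP-complete to decide whether some rank-maximal allocation is envy-free
up to one item, and likewise for utilitarian-maximal allocations. We prove
both statements by one short reduction. The agents' utilities differ only by
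an exchange of two values, so the two welfare notions coincide and no rank has
to be computed. This also closes a gap in the original argument for
rank-maximality. We add short proofs for the Constrained Round Robin
algorithm of the same authors. Its welfare guarantee holds in general. Its
fairness guarantee, for a welfare target met by all balanced partitions, holds
for single-copy items that are all goods, or all chores if ties between agents
are broken by index.
\end{abstract}

\section{Introduction}

When indivisible goods are divided among agents, it is easy to find an
allocation that is \emph{envy-free up to one item} (EF1). It is equally easy
to find one that is \emph{utilitarian-maximal} (UM) or \emph{rank-maximal}
(RM). Aziz, Huang, Mattei and Segal-Halevi~\cite{AHMS19} asked for fairness
and welfare together. Their main complexity result is that, already for three
agents, deciding whether EF1 is compatible with UM, or with RM, is
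NP-complete. They responded with the \emph{Constrained Round Robin} (CRR)
algorithm, which meets a welfare target while trying to let the agents pick
in turn.

The delicate half of the hardness result is RM. The rank of an item depends on
the values of all other items, so the numbers being encoded can disturb the
ranks in a reduction. This leads to our question: \emph{can the result be
proved without keeping track of ranks?}

\paragraph{Our Contribution.}
We show that it can. If all agents use the same \emph{set} of values, and each
item may go to any one agent, then RM and UM are the same condition. We
therefore take one utility function for two of the agents and exchange two of
its values for the third. This proves the hardness result and its
optimization version \cite[Propositions 2 and 3]{AHMS19} at full strength:
three agents, one copy of each item, and no bounds on bundle sizes.

The original reduction has six auxiliary items of five kinds, and it treats RM
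one rank at a time. That argument stops before reaching the items that encode
the input, and those items can go to the wrong agent
(Example~\ref{ex:gap}). Our reduction has five auxiliary items of two kinds
and needs no separate analysis for RM. Changing the number of items of one
kind gives the hardness result for proportionality up to one item
\cite[Proposition 4]{AHMS19}, now for RM as well as UM.

We also prove the welfare and running-time guarantees of CRR, for arbitrary
utilities and capacities. Its fairness guarantee concerns targets met by all
balanced partitions and utilities of one sign. We prove it only for
single-copy items and, for negative utilities, only with ties between agents
broken by index. The guarantee is false if either restriction is dropped
(Examples~\ref{ex:copies} and~\ref{ex:ties}). The proofs about CRR streamline
known arguments, and the new proof is the reduction.

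\section{Related Work}

The plan of our reduction comes from Aziz et al.~\cite{AHMS19}: start from
\textsc{Partition}, and let welfare force on one agent a bundle that sets a
threshold for the other two. The exchange of values is what we add. In a later
article~\cite{AHMS23}, the same authors give reductions for UM and EF1 with
four auxiliary items (three agents) and with two (arbitrarily many agents).
For UM alone those constructions are smaller than ours, but they do not
address RM. Barman et al.~\cite{BGJKN19} independently proved the hardness of
maximizing utilitarian welfare subject to EF1.

Hosseini et al.~\cite{HSVX21} use the item-by-item description of RM
allocations on which Lemma~\ref{lem:same} rests. They prove that combining EF1
with RM is NP-complete for lexicographic preferences and arbitrarily many
agents. For three agents their problem is polynomial-time solvable, and they
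refer to~\cite{AHMS19} for the additive case.

The pairing argument for the fairness of round robin is standard; see
Caragiannis et al.~\cite{CKMPSW16} and \cite[Proposition 1]{AHMS19}. Payan and
Zick~\cite{PZ22} observed that round robin can violate EF1 when items have
several copies.

\section{Setting}

\subsection{Agents and Utilities}
We use the model of~\cite{AHMS19}. There are agents $N=\{1,\dots,n\}$ and a
set $O$ of $m$ items. Agent $i$ has an additive utility function $u_i$, whose
values are rational in all complexity statements. An \emph{allocation} is a
set of pairs $p\subseteq N\times O$, and $p(i)$ denotes the bundle of $i$. It
is \emph{feasible} if it respects given lower and upper bounds on the number
of items of each agent and on the number of agents receiving each item. An
instance is \emph{unconstrained} if each item must go to exactly one agent and
bundles may have any size.

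\subsection{Fairness}
An allocation $p$ is \emph{EF1} if, for all agents $i,j$, some set $X$ of at
most one item satisfies
\[
u_i(p(i))\ge u_i(p(j)\setminus X)
\quad\text{or}\quad
u_i(p(i)\setminus X)\ge u_i(p(j)).
\]
For utilities that are all positive or all negative, $p$ is \emph{necessarily
EF1} (NEF1) if $X$ can be chosen to work for every utility function of that
sign that orders the items as $u_i$ does. An allocation is \emph{proportional
up to one item} (PROP1) if each agent $i$ can reach utility $u_i(O)/n$ by
adding or discarding at most one item.

\subsection{Welfare}\label{sec:welfare}
A feasible allocation is \emph{UM} if it has the largest total utility among
feasible allocations. The \emph{rank} of item $o$ for agent $i$ is the position
of its indifference class in her order:
\[
\operatorname{rank}_i(o)=1+\bigl|\{v\in V_i: v>u_i(o)\}\bigr|,
\qquad\text{where } V_i=\{u_i(o'):o'\in O\}.
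\]
The \emph{rank vector} of $p$ lists the numbers of its pairs of rank
$1,2,\dots,m$. A feasible allocation is \emph{RM} if its rank vector is
lexicographically largest among feasible allocations.

Both notions maximize a sum of weights over the pairs of $p$. The weights are
$u_i(o)$ for UM and $(mn+1)^{m-\operatorname{rank}_i(o)}$ for RM. Feasible
allocations are the integral circulations in a network with arcs
$s\to i\to o\to s$, where the middle arcs have bounds $[0,1]$ and the others
carry the bounds of the agents and items. A maximum-weight integral
circulation with integer lower and upper bounds can be found, or shown not to
exist, in polynomial time~\cite{KV12}. So UM and RM can be tested in
polynomial time, and the existence problems below are in NP, with or without
capacities.

\section{Combining Welfare and Fairness}

We begin with the observation that removes ranks from the problem.

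\begin{lemma}\label{lem:same}
In an unconstrained instance with $V_1=\dots=V_n$, the UM allocations and the
RM allocations are the same. They are those that give each item to an agent
who values it most.
\end{lemma}
\begin{proof}
Items are assigned independently of each other. So UM means that each item
goes to an agent for whom its value is largest, and RM means that it goes to
an agent for whom its rank is smallest. As the sets $V_i$ are equal, rank is
the same strictly decreasing function of value for all agents.
\end{proof}

We can now prove the main result.

\begin{proposition}\label{prop:main}
Let W be UM or RM. Deciding whether a three-agent instance has an EF1
allocation satisfying W is NP-complete, even for unconstrained instances with
positive utilities.
\end{proposition}
\begin{proof}
The NP-complete problem \textsc{Partition}~\cite{GJ79} asks whether positive
integers $a_1,\dots,a_k$ with sum $2S$ can be split into two parts of sum $S$.
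Take one item for each number, three red items and two blue items, with the
following utilities per item.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & number $j$ & red (three) & blue (two)\\
\midrule
Alice     & $a_j$ & $5S$ & $3S$\\
Bob, Carl & $a_j$ & $3S$ & $5S$\\
\bottomrule
\end{tabular}
\end{center}
The two rows contain the same values. By Lemma~\ref{lem:same}, an allocation
satisfies W exactly when Alice has every red item and no blue item.

Suppose such an allocation is EF1. Alice keeps two red items after any one
removal, so Bob and Carl each have utility at least $6S$. The numbers total
only $2S$, so each of them holds one of the two blue items, and therefore also
numbers worth at least $S$. This is an equal split.

Conversely, given an equal split, give Bob and Carl one part and one blue item
each, and give Alice the red items. Alice envies nobody. Bob and Carl value
both of their bundles at $6S$, which is also their value for Alice's bundle
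less one item. So the allocation satisfies W and is EF1.
\end{proof}

The optimization version follows from the same instance.

\begin{proposition}
For three agents, it is NP-hard to find an EF1 allocation whose total utility,
or whose rank vector, is largest among all EF1 allocations.
\end{proposition}
\begin{proof}
If an equal split exists, then some EF1 allocation of the instance above
satisfies W. Hence so does every best EF1 allocation, and in it Bob's numbers
sum to $S$. Checking this sum decides \textsc{Partition}.
\end{proof}

For PROP1 only the number of red items changes.

\begin{proposition}
Proposition~\ref{prop:main} also holds with PROP1 in place of EF1.
\end{proposition}
\begin{proof}
Use seven red items. The proportional share of Bob and of Carl is then
$(2S+21S+10S)/3=11S$. No item is worth more than $5S$, so PROP1 requires
utility at least $6S$ for both, which yields an equal split as before. In the
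allocation built from an equal split, each of them reaches $11S$ by adding the
other's blue item, and Alice has $35S$ out of $43S$.
\end{proof}

\section{The W-CRR Algorithm}

From now on, the target W is any nonempty set of feasible allocations. The
\emph{W-Completion} oracle of~\cite{AHMS19} accepts a set of pairs if some
member of W contains it. Algorithm~\ref{alg:crr} presents CRR as a single pass
over $N\times O$.

\begin{algorithm}[ht]
\caption{W-CRR as a single pass}\label{alg:crr}
\begin{algorithmic}[1]
\STATE $p\leftarrow\emptyset$
\WHILE{some pair is unexamined}
\STATE Among the agents with an unexamined pair, choose $i$ with $|p(i)|$
smallest.
\STATE Choose an unexamined pair $(i,o)$ with $u_i(o)$ largest, and mark it
examined.
\STATE Add $(i,o)$ to $p$ if the oracle accepts $p\cup\{(i,o)\}$.
\ENDWHILE
\RETURN $p$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:ties}
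The text of~\cite{AHMS19} breaks ties in line 3 by lowest index. Its
pseudocode first favors agents who can obtain a new item from the indifference
class they have reached. If none of the tied agents can, they all move down
one class. Since $p$ only grows, a rejected pair would be rejected again. So,
with repeated queries omitted, both versions are cases of
Algorithm~\ref{alg:crr}.
\end{remark}

\begin{proposition}
For any utilities, capacities and tie-breaking, W-CRR returns a member of W
after $mn$ oracle calls. For UM and RM it runs in polynomial time.
\end{proposition}
\begin{proof}
Each pair is examined once, and $p$ always lies inside a member of W. Let
$q\in\mathrm{W}$ contain the final $p$. Every pair of $q$ was accepted when
examined, since $q$ itself was a completion. Hence $p=q$.

For UM and RM, a query is answered with the network of
Section~\ref{sec:welfare}: put lower bound $1$ on the arcs of the queried
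pairs, and accept if the maximum weight is still attainable.
\end{proof}

Call an assignment of each item to exactly one agent a \emph{balanced
partition} if bundle sizes differ by at most one.

\begin{proposition}\label{prop:fair}
Suppose each item must go to exactly one agent and W contains every balanced
partition. Then the output of W-CRR is NEF1 if (a) all utilities are positive,
or (b) all utilities are negative and ties in line 3 go to the lowest index.
\end{proposition}
\begin{proof}
While some item is free, two properties hold by induction: bundle sizes differ
by at most one, and no pair with a free item has been examined. Indeed, given
these properties, the chosen agent has a smallest bundle among all agents. If
the item she examines is taken, it is rejected. If it is free, it is accepted,
because giving each further item to a smallest bundle completes a balanced
partition. Thus the agents pick in rounds, once each per round until the items
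run out, and every pick is a favorite free item. Fix agents $i\ne j$.

(a) Match the pick of $j$ in round $t+1$ with the pick of $i$ in round $t$,
which $i$ likes at least as much. This covers $p(j)$ except for its first
item, and unmatched items only raise the value of $p(i)$.

(b) Every round has the order $1,\dots,n$, so $i$ and $j$ alternate. Match
each pick of $i$ except her last with the next pick of $j$, which she likes no
more. Unmatched items only lower the value of $p(j)$.

In both cases the comparison uses only the order and sign of the utilities.
\end{proof}

\section{Conclusions}

In unconstrained instances with a common set of values, rank-maximality is
utilitarian-maximality. One table with two exchanged values then proves
three-agent hardness for either notion, combined with either EF1 or PROP1.
More generally, any hardness proof for UM whose instances satisfy the
hypothesis of Lemma~\ref{lem:same} is also a proof for RM.

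\appendix

\section{The Earlier Reduction and Rank-Maximality: Example}

None of the proofs above depends on the appendices.

\begin{example}\label{ex:gap}
The numbers $2,2,1,1$ have an equal split with $S=3$. The reduction in
\cite[Proposition 2]{AHMS19} maps them to the following instance.
\begin{center}
\begin{tabular}{lccccccc}
\toprule
 & $e_1$ & $e_2$ & $e_3$ & $e_4$ & $e_5$ & $e_6$ & numbers\\
\midrule
Alice     & 15 & 12 & 9 & 6 & 3  & 0  & $0,0,0,0$\\
Bob, Carl & 12 & 9  & 6 & 3 & 15 & 15 & $2,2,1,1$\\
\bottomrule
\end{tabular}
\end{center}
The last two items have rank $6$ for Alice and rank $7$ for the others. Every
RM allocation gives them to Alice, along with $e_1,\dots,e_4$. Bob and Carl
share utility at most $34$, so one of them has at most $17$. He values Alice's
bundle less any one item at $20$ or more. Hence no RM allocation is EF1,
although an equal split exists. The UM half of that proof is not affected.
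\end{example}

\section{Limits of the Fairness Guarantee: Examples}

In both examples W is the set of all feasible allocations.

\begin{example}[Several copies, after Payan and Zick~\cite{PZ22}]
\label{ex:copies}
Each of six items must go to exactly two of three agents.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $x_1,x_2$ & $y_1,y_2$ & $z_1,z_2$\\
\midrule
Agent 1 & 5 & 4 & 1\\
Agent 2 & 4 & 5 & 1\\
Agent 3 & 1 & 5 & 4\\
\bottomrule
\end{tabular}
\end{center}
In the first two rounds, agent 1 takes both $x$ items and the others exhaust
the $y$ items. Then agent 2 takes both $x$ items, and agents 1 and 3 take both
$z$ items. Agent 1 has utility $12$ and values the bundle of agent 2, less any
one item, at $13$ or more. The output is not EF1.
\end{example}

\begin{example}[Tie-breaking for chores]\label{ex:ties}
Two agents both value the single-copy items $a,b,c$ at $-1,-2,-3$. Use the
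pseudocode rule of Remark~\ref{rem:ties}. Agent 1 takes $a$ from her first
class, and agent 2 takes $b$ from her second. Both then move down one class,
so agent 2 reaches $c$ first and takes it. After discarding either item she
still envies agent 1, so the output is not EF1.
\end{example}

\end{document}
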